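# Good deals without memory in Markov markets: Characterization, actuarial and financial implications

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G20, 91G70, 60J60, 60G44.

**J.E.L.** G11, G13, G22.

**Key-words** Risk measure; Good deal; Bounded stochastic discount factor; Term structure of pricing kernels; Gain-loss ratio.

**Abstract.** Standard continuous time models contain good deals when risk is measured by the CVaR. We ask which of them can be reached without memory, that is, by holding European claims of arbitrary maturities and trading as a function of the current date and state. In a Markov market driven by a Brownian motion, we prove that these strategies are priced by one discount factor, bounded above and away from zero, if and only if two conditions hold. The single-maturity pricing kernels must be uniformly bounded above and away from zero, and a Sharpe ratio conditional on visiting a region of the state space must be bounded over all regions. The resulting bounds do not depend on the dimension, the regularity of the model or the number of maturities. For Lipschitz diffusions with smooth kernels we also give a sufficient condition with the best possible constant, in terms of the Sharpe ratio and its time-reversed version. Under it, all these prices are expectations conditional on one stress event. Applications to the Black and Scholes model and to reinsurance are given.

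## 1 Introduction

A good deal (GD) is a strategy with non-positive price and negative risk. Balbás, Garrido and Okhrati (2016), henceforth BGO, measured its size by the smallest relative price change that removes it. For the CVaR they reported a very small size in a market of thirty options, and a size above 100% in complete models whose stochastic discount factor (SDF) is unbounded. They raised the question of what happens as the number of options grows, and suggested that pricing models should be built so as to exclude good deals.

For a single maturity the answer is simple: there is no GD among all the European claims exactly when their pricing kernel is at most $1/(1-\alpha)$, where $\alpha$ is the confidence level. The difficulty lies across maturities. Each maturity may be free of good deals while a calendar portfolio is not, and we will see that this happens to the modified prices of BGO. One needs a single bounded SDF with a continuum of prescribed conditional expectations.

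We solve this problem, for SDFs bounded above and away from zero, in every Markov market driven by a Brownian motion. We also allow dynamic positions that depend on the current date and state, and call the resulting strategies *memoryless*. There are exactly two obstructions (Theorem 7 and Corollary 8). Either the single-maturity kernels are not uniformly bounded above and away from zero, or some regions of the state space offer arbitrarily large Sharpe ratios conditional on being visited. If neither is present, the memoryless market is free of CVaR good deals at high enough confidence levels. Any GD that remains at those levels must use the past of the path.

The bounds depend only on the sizes of these two obstructions. For Lipschitz diffusions with smooth kernels, and under an additional bound on the time-reversed Sharpe ratio, we obtain the best constant (Theorem 12). It is the CVaR of a standard normal variable.

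The equivalence between absence of good deals and existence of a suitable SDF is known (Balbás and Balbás, 2009; Herdegen and Khan, 2022). Armstrong and Brigo (2022) made it explicit for complete markets and for one-period normal markets. Bernardo and Ledoit (2000) and Biagini and Pınar (2013) related SDFs with two-sided bounds to the gain-loss ratio, and the latter stressed the lack of a characterization in continuous time. Cochrane and Saá-Requejo (2000) restricted Sharpe ratios instead. Our theorem shows how these two restrictions are related for memoryless strategies.

On the probabilistic side, bounded densities with finitely many given marginals were studied by Kellerer (1961) and Gutmann *et al.* (1991). For sums of independent variables, $L^1$ norms are described by Johnson and Schechtman (1989). We assume neither independence nor mixing. Gyöngy (1986) replaced a path dependent model by a Markov one with the same marginals. We go in the opposite direction, and use path dependence to make the density bounded.

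Section 2 fixes the framework. Section 3 contains the characterization, the sharp condition and the Black and Scholes case. Section 4 gives some implications, and Section 5 concludes.

## 2 Preliminaries and Notations

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $(\mathcal F_t)_{0\le t\le T}$ and $\mathcal F=\mathcal F_T$. The interest rate is zero. The state $X$ is a continuous adapted process with values in a Polish space $E$. Put $\mathcal H_t=\sigma(X_s,\,W_s-W_t;\ t\le s\le T)$. All $\sigma$-algebras are completed, and conditional expectations are taken jointly measurable when they are integrated in time.

**Assumption 1** *For every $t$, $\mathcal F_t$ and $\mathcal H_t$ are conditionally independent given $X_t$.* □

**Assumption 2** *The market price of risk is $\theta_t=\theta(t,X_t)$, with $\theta$ Borel and $\mathbb E\int_0^T|\theta_t|^2dt<\infty$. The process*
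$$Z_t=\exp\Big(-\int_0^t\theta_s\,dW_s-\frac12\int_0^t|\theta_s|^2ds\Big)$$
*is a martingale.* □

The normalized returns are $R_t=W_t+\int_0^t\theta_sds$. In an incomplete model, $\theta$ includes the premia chosen for the non-traded risks. Our sufficient conditions then apply to the smaller set of strategies actually available.

**Definition 1** *The space $Y\subset L^2$ of memoryless pay-offs consists of the variables*
$$y=\sum_{k=1}^{l}f_k(X_{s_k})+\int_0^Th(t,X_t)\,dR_t,\tag{1}$$
*where $l\in\mathbb N$, $s_k\in[0,T]$, and $f_k$, $h$ are bounded Borel functions. The price is $\Pi(y)=\mathbb E(Z_Ty)$.* □

For $0\le a<1<b$ consider the coherent risk measure
$$\rho_{a,b}(y)=\max\{-\mathbb E(yz);\ a\le z\le b,\ \mathbb E(z)=1\}.$$
It equals $-a\mathbb E(y)+(1-a)CVaR_\alpha(y)$ with $1-\alpha=(1-a)/(b-a)$. In particular, $CVaR_\alpha=\rho_{0,1/(1-\alpha)}$. As in BGO, a couple $(\rho,\Pi)$ is *compatible* if no $y\in Y$ satisfies $\Pi(y)\le0$ and $\rho(y)<0$. The next duality is standard. It holds for any linear pricing rule with $\Pi(1)=1$ on any subspace of $L^2$.

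**Proposition 2** *The following are equivalent:*

*a) $(\rho_{a,b},\Pi)$ is compatible.*

*b) $\Pi(y)\le b\,\mathbb E(y^+)-a\,\mathbb E(y^-)$ for every $y\in Y$.*

*c) There exists $z$ with $a\le z\le b$ and $\Pi(y)=\mathbb E(zy)$ for every $y\in Y$.*

**Proof.** Applying a) to $\Pi(y)-y$ gives $\Pi(y)\le\rho_{a,b}(-y)$, which implies b). The right side of b) is sublinear and continuous on $L^1$, so the Hahn-Banach theorem gives c). Finally, c) implies $\rho_{a,b}(y)\ge-\Pi(y)$. □

Call $z_t=\mathbb E(Z_t|X_t)$ the *kernel of maturity $t$*. The variable in c) satisfies $\mathbb E(z|X_t)=z_t$, so it also prices integrable unbounded European claims, such as calls.

**Definition 3** *Put $m=\inf_t\operatorname{ess\,inf}z_t$ and $K=\sup_t\operatorname{ess\,sup}z_t$. The regional Sharpe ratio $\Gamma$ is given by*
$$\Gamma^2=\sup_B\ \frac{\mathbb E\int_0^T1_B(t,X_t)\,|\theta_t|^2dt}{\mathbb P\big(\int_0^T1_B(t,X_t)\,dt>0\big)},\tag{2}$$
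*where $B$ runs over the Borel subsets of $[0,T]\times E$ and $0/0=0$.* □

The strategy $h=\theta1_B$ trades only if the state spends time in $B$. Conditional on that event, the quotient in (2) is both its expected gain and the variance of its martingale part. Clearly $m\le1\le K$ and $\Gamma\le\sqrt T\sup|\theta|$. The condition $\Gamma<\infty$ is analogous to the capacitary conditions of Maz'ya (2011).

Part a) of the next lemma is the argument of Rota (1962).

**Lemma 4** *For $\xi\in L^2$ let $\xi^*$ be the essential supremum of the family $|\mathbb E(\xi|X_t)|$, $0\le t\le T$.*

*a) $\|\xi^*\|_p\le(p/(p-1))^2\|\xi\|_p$ for $p>1$, and $t\maps\mathbb E(\xi|X_t)$ is $L^2$-continuous outside a countable set.*

*b) If $\Gamma<\infty$, $\psi\ge0$ is Borel, and $\psi(t,X_t)\le\zeta$ a.s. for almost every $t$, then $\mathbb E\int_0^T\psi(t,X_t)|\theta_t|^2dt\le\Gamma^2\mathbb E(\zeta)$.*

*c) If $\Gamma<\infty$, then $V=\int_0^T|\theta_t|^2dt\in L^2$.*

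**Proof.** a) Assumption 1 gives $\mathbb E(\xi|X_t)=\mathbb E(\mathbb E(\xi|\mathcal F_t)|\mathcal H_t)$. Apply Doob's inequality to the increasing family $(\mathcal F_t)$ and then to the decreasing family $(\mathcal H_t)$. For the second claim, a monotone family of projections on a separable Hilbert space is strongly continuous outside a countable set.

b) For $B=\{\psi>s\}$, the denominator in (2) is at most $\mathbb P(\zeta>s)$. Integrate over $s>0$.

c) For $\xi\ge0$ we have $\mathbb E(\xi V)=\mathbb E\int_0^T\mathbb E(\xi|X_t)|\theta_t|^2dt\le\Gamma^2\mathbb E(\xi^*)\le4\Gamma^2\|\xi\|_2$. □

**Lemma 5** *Let $M=1+\int H\,dW$ be a martingale with $\mathbb E\int_0^T\mathbb E(|H_t|\,|X_t)^2dt<\infty$, and put $L=1+\int\mathbb E(H_t|X_t)\,dW_t$. Then $\mathbb E(L_t|X_t)=\mathbb E(M_t|X_t)$ for every $t$.*

**Proof.** Write a bounded $f(X_t)$ as $c+\int_0^t\zeta_s\,dW_s$. For almost every $s<t$, Lebesgue differentiation gives, in $L^2$,
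$$\zeta_s=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb E\big(f(X_t)(W_{s+\varepsilon}-W_s)\,|\,\mathcal F_s\big).$$
So $\zeta_s$ is a function of $X_s$, by Assumption 1. Hence $\mathbb E\int_0^t|H_s||\zeta_s|ds<\infty$, and localization gives
$$\mathbb E(M_tf(X_t))=c+\mathbb E\int_0^tH_s\cdot\zeta_s\,ds=c+\mathbb E\int_0^t\mathbb E(H_s|X_s)\cdot\zeta_s\,ds=\mathbb E(L_tf(X_t)).\qquad\square$$

If $K<\infty$, the lemma applies to $M=Z$. Therefore
$$L_t=1-\int_0^tz_s\theta_s\,dW_s\quad\text{satisfies}\quad\mathbb E(L_t|X_t)=z_t,\qquad\Pi(y)=\mathbb E(L_Ty)\ \text{ on }Y.\tag{3}$$
For the last equality, note that $\mathbb E(L_T\int h\,dR)=\mathbb E\int h\cdot(L_t-z_t)\theta_t\,dt=0$.

## 3 Good deals across maturities

### 3.1 The characterization

The proof follows the special function method of Burkholder (1984). Here the function is applied to the conditional distribution of the accumulated pay-off, given the present state.

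**Lemma 6** *Suppose that $K,\Gamma<\infty$, and let $I$ be a compact interval containing $[m,K]$ in its interior. Let $\Lambda(q,u)$ be jointly concave and $C^1$ on $[0,1]\times I$. Suppose that, for some real $a',b'$ and positive $\lambda,\eta_+,\eta_-$,*

*i) $\Lambda(0,u)=0$, $\Lambda(1,u)=u$ and $a'\le\Lambda_q\le b'$;*

*ii) $\Lambda_u=0$ for $q\le\eta_+$, and $\Lambda_u=1$ for $q\ge1-\eta_-$;*

*iii) $\Lambda_u$ is $2\lambda$-Lipschitz in $u$.*

*Then every $y\in Y$ satisfies*
$$\Pi(y)\le\Big(b'+\frac{64\lambda K^2\Gamma^2}{\eta_+^2}\Big)\mathbb E(y^+)-\Big(a'-\frac{64\lambda K^2\Gamma^2}{\eta_-^2}\Big)\mathbb E(y^-).\tag{4}$$

**Proof.** *Step 1: a functional of distributions.* Let $q(s)=\mathbb P(\xi>s)$ for an integrable $\xi$, and let $u\in I$. Define
$$\mathcal B(q,u)=\int_{\mathbb R}\big[\Lambda(q(s),u)-u1_{\{s<0\}}\big]ds,\qquad \mathcal W(q)=\operatorname{Leb}\{s;\ \eta_+<q(s)<1-\eta_-\}.$$
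By i),
$$\mathcal B(q(\cdot-c),u)=\mathcal B(q,u)+cu,\qquad\mathcal B(q,u)\le b'\mathbb E(\xi^+)-a'\mathbb E(\xi^-).\tag{5}$$
By ii), $|\Lambda_u|\le Cq$ and $|\Lambda_u-1|\le C(1-q)$, where $C$ denotes constants depending only on $\Lambda$. Thus $|\mathcal B_u(q,u)|\le C\,\mathbb E|\xi|$. By ii) and iii),
$$\mathcal B(q,v)\ge\mathcal B(q,u)+\mathcal B_u(q,u)(v-u)-\lambda\mathcal W(q)(v-u)^2.\tag{6}$$

*Step 2: one period.* For $y$ as in (1), put $A_t=\sum_{s_k\le t}f_k(X_{s_k})+\int_0^th\,dR$ and $\bar A=\sup_t|A_t|$. By Lemma 4, the variables $L_T$ and $\Psi=\bar A+\bar A^*$ belong to $L^4$. Let $t_i=iT/n$, write $\Delta_i$ for increments over $(t_{i-1},t_i]$, and put
$$\mathcal G_i=\sigma(X_s,\,W_s-W_{t_{i-1}};\ t_{i-1}\le s\le t_i),\qquad u_i=z_{t_i},\qquad v_i=u_{i-1}+\Delta_iL.$$
Both $\Delta_iA$ and $\Delta_iL$ are $\mathcal G_i$-measurable. Assumption 1 and (3) give $v_i=\mathbb E(L_T|\mathcal G_i)$. Hence
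$$\mathbb E(v_i|X_{t_{i-1}})=u_{i-1},\qquad\mathbb E(v_i|X_{t_i})=u_i,\qquad\Pi(y)=A_0+\sum_i\mathbb E(v_i\Delta_iA).\tag{7}$$

Let $\bar v_i$ be the point of $I$ nearest to $v_i$, and put $e_i=|v_i-\bar v_i|$. Let $q_i(s)=\mathbb P(A_{t_i}>s\,|X_{t_i})$. By Assumption 1 again,
$$\mathbb P(A_{t_i}>s\,|\,\mathcal G_i)=q_{i-1}(s-\Delta_iA).$$
Condition on $X_{t_i}$, apply Jensen's inequality to $\Lambda$ for each $s$, and integrate in $s$. By (5),
$$\mathbb E\,\mathcal B\big(q_i,\mathbb E(\bar v_i|X_{t_i})\big)\ge\mathbb E\,\mathcal B(q_{i-1},\bar v_i)+\mathbb E(\bar v_i\Delta_iA).$$

Now apply (6) at $u=u_{i-1}$, noting that $|\bar v_i-u_{i-1}|\le|\Delta_iL|$. Then replace $\bar v_i$ by $v_i$ on the left side, in the linear term of (6), and in the last term. Each replacement costs at most $C\,\mathbb E(\Psi e_i)$. By (7) the linear term has mean zero, so
$$\mathbb E\,\mathcal B(q_i,u_i)\ge\mathbb E\,\mathcal B(q_{i-1},u_{i-1})+\mathbb E(v_i\Delta_iA)-\lambda\mathbb E\big(\mathcal W(q_{i-1})(\Delta_iL)^2\big)-C\,\mathbb E(\Psi e_i).\tag{8}$$

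*Step 3: summation.* Since $[m,K]$ lies in the interior of $I$ and $L$ is continuous, almost surely $\sum_ie_i=0$ for large $n$. Moreover, $\sum_ie_i$ is bounded by a fixed multiple of $\sum_i(\Delta_iL)^2$, which is bounded in $L^2$ by Burkholder's inequality. Therefore $\sum_ie_i\to0$ in $L^{4/3}$, and $\mathbb E(\Psi\sum_ie_i)\to0$.

Sum (8), using $\mathcal B(q_0,u_0)=A_0$, (5), (7) and the Itô isometry:
$$\Pi(y)\le b'\mathbb E(y^+)-a'\mathbb E(y^-)+\lambda K^2\sum_i\mathbb E\Big(\mathcal W(q_{i-1})\int_{t_{i-1}}^{t_i}|\theta_t|^2dt\Big)+o(1).\tag{9}$$

*Step 4: the remainder.* Put $g_t^\pm=\mathbb E(\sqrt{y^\pm}\,|X_t)$. Given $X_{t_i}$, the variables $A_{t_i}$ and $y-A_{t_i}$ are independent. Let $c$ be a conditional median of the second one. If $\eta_+<q_i(s)<1-\eta_-$, then
$$\mathbb P(y>s+c\,|X_{t_i})\ge\eta_+/2,\qquad\mathbb P(y\le s+c\,|X_{t_i})\ge\eta_-/2.$$
Markov's inequality gives $(s+c)^\pm\le(2g^\pm_{t_i}/\eta_\pm)^2$. Consequently,
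$$\mathcal W(q_i)\le4(g^+_{t_i}/\eta_+)^2+4(g^-_{t_i}/\eta_-)^2.$$

Insert this in (9) and let $n\to\infty$. By Lemma 4a, the step versions of $g^\pm$ converge in measure to $g^\pm$. They are dominated by $(\sqrt{y^\pm})^*\in L^4$, and $V\in L^2$, so dominated convergence applies. Finally, Lemma 4 gives
$$\mathbb E\int_0^T(g_t^\pm)^2|\theta_t|^2dt\le\Gamma^2\big\|(\sqrt{y^\pm})^*\big\|_2^2\le16\,\Gamma^2\,\mathbb E(y^\pm).$$
This proves (4). □

**Theorem 7** *Suppose that Assumptions 1 and 2 hold.*

*a) If $(\rho_{a,b},\Pi)$ is compatible, then $a\le m$ and $K\le b$. If moreover $m>0$, then $\Gamma\le(b-a)/(2m)$.*

*b) If $K,\Gamma<\infty$ and $0<\delta\le m$, then $(\rho_{m-\delta,b},\Pi)$ is compatible for*
$$b=\exp\Big(c\,\frac{K^2(1+\Gamma^2)}{\delta^2}\Big),\tag{10}$$
*where $c$ is a universal constant.*

*c) If $K<\infty$, $0<\delta\le m$ and $\Gamma\le\delta^2/(84K^2)$, then $(\rho_{m-\delta,K+\delta},\Pi)$ is compatible.*

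**Proof.** a) Take $z=1+\int_0^TH\,dW$ from Proposition 2c. Since $z_t=\mathbb E(z|X_t)$, the first two bounds follow. Since $z$ gives price zero to every $\int h\,dR$, we have $\mathbb E(H_t|X_t)=-z_t\theta_t$ for almost every $t$. Consider the stopping time $S=\inf\{t;\ \int_0^t1_B(s,X_s)ds>0\}$. Then
$$m^2\,\mathbb E\int_0^T1_B|\theta_t|^2dt\le\mathbb E\int_0^T1_B|H_t|^2dt\le\mathbb E\big(1_{\{S<T\}}\operatorname{Var}(z|\mathcal F_{S\wedge T})\big)\le\frac{(b-a)^2}4\mathbb P(S<T).$$

b) Fix a smooth $w\ge0$, supported in $[-1,0]$, with integral one. For $0<\varepsilon\le\tau\le1$ put $N=1/(\varepsilon\tau)$ and $x=N^{-1}\log(2q)$. On $[0,1]^2$ define
$$\Lambda^0(q,u)=u\int_{-\infty}^xw(s)\,ds-\varepsilon\,w(x)^2u^2+G(q),$$
with $G$ to be chosen. Let $J=[e^{-N}/2,1/2]$. Outside $J$, the first two terms add up to $0$ or to $u$. On $J$,
$$\Lambda^0_{uu}=-2\varepsilon w^2,\qquad\Lambda^0_{qu}=\frac{w\,(1-4\varepsilon w'u)}{Nq},$$
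$$\Lambda^0_{qq}\le G''+\frac{|w'|}{N^2q^2}+\frac{\varepsilon\big(|(w^2)'|+|(w^2)''|\big)}{Nq^2}.$$
Completing the square, the Hessian is negative semidefinite if
$$\Lambda^0_{qq}+\frac{(1-4\varepsilon w'u)^2}{2\varepsilon N^2q^2}\le0.$$
The left side is at most $G''+c_0\tau/(Nq^2)$, where $c_0$ depends only on $w$. Take $G\in C^1$ with $G(0)=G(1)=0$ and $G''=-c_0\tau(Nq^2)^{-1}1_J$. Then $\Lambda^0$ is concave, and
$$\Lambda^0_q\ge G'(1)=\int_0^1qG''dq=-c_0\tau,\qquad\Lambda^0_q\le G'(0)\le2c_0e^N.$$

Put $a_0=m-\delta/2$ and $I=[a_0,K+\delta/2]$, whose length is at most $K$. Apply Lemma 6 to
$$\Lambda(q,u)=a_0q+K\Lambda^0\big(q,(u-a_0)/K\big),$$
with $\varepsilon=\tau/(1+\Gamma^2)$, $\lambda=\varepsilon\|w\|_\infty^2/K$, $\eta_+=e^{-N}/2$ and $\eta_-=1/2$. For a universal $c_1\ge1$ we obtain
$$\Pi(y)\le c_1Ke^{2N}\,\mathbb E(y^+)-(a_0-c_1K\tau)\,\mathbb E(y^-).$$
Choose $\tau=\delta/(2c_1K)$. Then $N=4c_1^2K^2(1+\Gamma^2)/\delta^2$, and Proposition 2 gives the result.

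c) Put $\varepsilon=\delta/6$, $a_0=m-3\varepsilon$, $D=K-m+\delta\le K$ and $I=[m-\varepsilon,K+\varepsilon]$. Let $\Theta(x)=|x|$ for $|x|\ge\varepsilon$, and $\Theta(x)=(x^2+\varepsilon^2)/(2\varepsilon)$ otherwise. The function
$$\Lambda(q,u)=a_0q+\tfrac12\big[Dq+u-a_0-\Theta(Dq-u+a_0)\big]$$
satisfies the hypotheses of Lemma 6 with $a'=m-\delta/2$, $b'=K+\delta/2$, $\eta_\pm=\varepsilon/K$ and $\lambda=1/(4\varepsilon)$. Both corrections in (4) equal $16K^4\Gamma^2/\varepsilon^3$, which is at most $\delta/2$. □

**Corollary 8** *The following are equivalent:*

*a) Some SDF bounded above and away from zero prices all the memoryless pay-offs.*

*b) There exists $g<\infty$ such that $\mathbb E(y^+)\le g\,\mathbb E(y^-)$ whenever $y\in Y$ and $\Pi(y)=0$.*

*c) $m>0$, $K<\infty$ and $\Gamma<\infty$.*

*Moreover, if $m>0$, then $(CVaR_\alpha,\Pi)$ is compatible for some $\alpha<1$ if and only if $K$ and $\Gamma$ are finite.*

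**Proof.** The equivalence of a) and c), and the last claim, follow from Theorem 7. If $0<a\le z\le b$ prices $Y$, then b) holds with $g=b/a$. Conversely, assume b) with $g>1$, and apply it to $\Pi(y)-y$. Treating the two signs of $\Pi(y)$ separately gives $\Pi(y)\le g\mathbb E(y^+)-g^{-1}\mathbb E(y^-)$. Proposition 2 then gives a). □

The next result applies when only European claims are quoted and no premium $\theta$ is given.

**Corollary 9** *Under Assumption 1, let $z_t=z(t,X_t)$, $0\le t\le T$, be any jointly measurable family of kernels with mean one. There is a variable $z^\circ$, bounded above and away from zero, with $\mathbb E(z^\circ|X_t)=z_t$ for all $t$, if and only if $m>0$, $K<\infty$, and some Borel $\theta$ with $\Gamma<\infty$ solves the linear equation*
$$z_t=\mathbb E\Big(1-\int_0^tz_s\,\theta(s,X_s)\,dW_s\ \Big|\ X_t\Big),\qquad0\le t\le T.$$

**Proof.** Lemma 6 and Theorem 7b use only (3), which proves sufficiency. For necessity, write $z^\circ=1+\int H\,dW$ and put $\theta_t=-\mathbb E(H_t|X_t)/z_t$. Lemma 5 gives the equation, and the proof of Theorem 7a gives $\Gamma<\infty$. □

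**Remark 10** *The exponent $\Gamma^2/\delta^2$ in (10) has the right order. Let $X$ and $\theta\ne0$ be constant, so that $m=K=1$ and $\Gamma=|\theta|\sqrt T$. Suppose that $1-\delta\le z\le b$ prices $Y$. The density $(z-1+\delta)/\delta$ moves the mean of a standard normal variable by $\Gamma/\delta$. Its relative entropy is therefore at least $\Gamma^2/(2\delta^2)$, and $b\ge\delta\exp(\Gamma^2/(2\delta^2))$.* □

**Remark 11** *Parts b) and c) of Theorem 7 hold, with the same constants, for every Markov chain with a fixed initial state and any number of periods. The pay-offs are then $\sum_if_i(X_{i-1},X_i)$. The numbers $m$ and $K$ must bound the two-date kernels $v_i$, and $|\theta_t|^2dt$ is replaced by $\operatorname{Var}(v_i/u_{i-1}|X_{i-1})$. The proof of Lemma 6 applies with $e_i=0$ and without any limit.* □

### 3.2 A sharp condition for diffusions

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
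$$\kappa(p)=\phi(\Phi^{-1}(p))/p,\qquad0<p<1.$$
This is the $CVaR_{1-p}$ of a standard normal variable. It decreases from $\infty$ to $0$.

**Assumption 3** *$X$ solves $dX_t=\nu(t,X_t)dt+\Sigma(t,X_t)dW_t$ in $\mathbb R^n$. The coefficients are continuous, and Lipschitz in $x$ uniformly in $t$. Moreover, $z_t=z(t,X_t)$ for a positive $z\in C^{1,2}((0,T)\times\mathbb R^n)$.* □

Write $D=\Sigma^\top\nabla$ and $\overleftarrow\theta=\theta+D\log z$. By the duality relation of Nelson (1967), $\overleftarrow\theta$ plays the role of the market price of risk when time is reversed.

We will use the superposition principle of Bogachev, Röckner and Shaposhnikov (2021, Theorem 1.1) in the following form. Consider a stochastic differential equation with Borel coefficients of at most linear growth. Every weakly continuous curve of probability measures that solves its Fokker-Planck equation is the curve of marginals of a weak solution. Our use of $\Phi^{-1}$ is inspired by the proofs of Gaussian noise stability of Mossel and Neeman (2015) and Eldan (2015).

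**Theorem 12** *Suppose that Assumptions 2 and 3 hold, and fix $\alpha\in(0,1)$.*

*a) Suppose that, at every point of $(0,T)\times\mathbb R^n$,*
$$(1-\alpha)z<1\qquad\text{and}\qquad\sqrt T\max\{|\theta|,|\overleftarrow\theta|\}\le\kappa\big((1-\alpha)z\big).\tag{11}$$
*Then $(CVaR_\alpha,\Pi)$ is compatible. After adding an independent Brownian motion to the space, there is an event $\mathcal S$ of probability $1-\alpha$ such that*
$$\Pi(y)=\mathbb E(y\,|\,\mathcal S)\qquad\text{for every }y\in Y.$$

*b) If $\sqrt T\inf|\theta|>\kappa(1-\alpha)$, there is a memoryless GD. In particular, if $z\equiv1$ and $|\theta|$ is constant, then (11) is necessary and sufficient for compatibility.*

**Proof.** a) Rescale time so that $T=1$. Put $p=(1-\alpha)z$, $w=\Phi^{-1}(p)$, and
$$\beta=-\frac{\theta}{\kappa(p)},\qquad\bar\beta=-\frac{\overleftarrow\theta}{\kappa(p)},\qquad r=\frac{|\beta|^2-|\bar\beta|^2}2,\qquad c^2=1-t|\beta|^2-(1-t)|\bar\beta|^2.$$
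By (11), these four coefficients are bounded and $c^2\ge0$. Let $W'$ be an independent scalar Brownian motion. Evaluating the coefficients at $(t,X_t)$, solve the linear equation
$$dU_t=rU_t\,dt+\beta\cdot dW_t+c\,dW'_t,\qquad U_0=\Phi^{-1}(1-\alpha).\tag{12}$$
We claim that, for $0<t<1$,
$$\text{given }X_t,\ U_t\text{ is normal with mean }w(t,X_t)\text{ and variance }t.\tag{13}$$

Let $\mathcal A$ be the space-time generator of $X$. Put $j=-p\theta$ and $\langle G\rangle=\mathbb E\int_0^1G(t,X_t)dt$. Let $G\in C^{1,2}$ have compact support in $(0,1)\times\mathbb R^n$. Itô's formula under $\mathbb P$ and under $Z_1\cdot\mathbb P$ gives
$$\langle\mathcal AG\rangle=0,\qquad\langle p\,\mathcal AG+j\cdot DG\rangle=0.$$
Applying the first identity to $pG$, we get $\langle G\,\mathcal Ap\rangle=\langle(j-Dp)\cdot DG\rangle$.

Let $F(t,x,p)$ be smooth, with compact support in $(t,x)$. Apply the first identity to $F(t,x,p(t,x))$ and the last one to $G=F_p(t,x,p(t,x))$. This yields
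$$\Big\langle\mathcal AF+j\cdot DF_p+\tfrac12\big(|j|^2-|j-Dp|^2\big)F_{pp}\Big\rangle=0,$$
where $\mathcal A$ and $D$ now act on $F$ with its last argument fixed. We have $j=\phi(w)\beta$ and $j-Dp=\phi(w)\bar\beta$. In the variable $w$, the identity therefore becomes
$$\big\langle\mathcal AF+\beta\cdot DF_w+r\,(F_{ww}+wF_w)\big\rangle=0.\tag{14}$$

Take a test function $f(t,x,u)$ and put $F(t,x,w)=\mathbb Ef(t,x,w+\sqrt t\,\xi)$, with $\xi$ standard normal. The generator of $(t,X,U)$ sends $f$ to
$$\mathcal Af+\beta\cdot Df_u+\tfrac12(|\beta|^2+c^2)f_{uu}+ruf_u.$$
Average this at $u=w+\sqrt t\,\xi$. The average of $\mathcal Af$ is $\mathcal AF-\frac12F_{ww}$, and the average of $uf_u$ is $wF_w+tF_{ww}$. Since
$$|\beta|^2+c^2=1+2r(1-t),\tag{15}$$
the result is the integrand of (14).

Thus the joint laws proposed in (13) solve the Fokker-Planck equation of $(X,U)$. They are weakly continuous on $(0,1)$. They also converge to the initial law as $t\to0$, because $z_t\to1$ in $L^1$. The system for $(X,U)$ has pathwise uniqueness, so the superposition principle proves (13).

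Now put $M_t=\Phi(U_t/\sqrt{1-t})$. By (15) and Itô's formula, $M$ is a bounded martingale. Its integrand with respect to $W$ is
$$H_t=(1-t)^{-1/2}\phi\big(U_t/\sqrt{1-t}\big)\,\beta.$$
By (13),
$$\mathbb E(M_t|X_t)=\Phi(w)=p,\qquad\mathbb E(H_t|X_t)=\phi(w)\beta=-p\theta.$$
Also by (13), the density of $U_t$ is at most $(2\pi t)^{-1/2}$, so $U_1\ne0$ a.s. Hence $M_t\to1_{\mathcal S}$ as $t\to1$, where $\mathcal S=\{U_1>0\}$, and $\mathbb P(\mathcal S)=M_0=1-\alpha$.

The first conditional expectation shows that $1_{\mathcal S}/(1-\alpha)$ prices every European claim with maturity below $1$. Maturity $1$ follows by a limit for continuous pay-offs, and then by a monotone class argument. The two conditional expectations together give
$$\mathbb E\Big(1_{\mathcal S}\int_0^1h\,dR\Big)=\mathbb E\int_0^1h\cdot(H_t+M_t\theta_t)\,dt=0.$$
Thus $\mathbb P(\mathcal S|\mathcal F_1)/(1-\alpha)$ satisfies Proposition 2c.

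b) The pay-off $y=\int_0^T(\theta/|\theta|)\,dR$ has price zero. It dominates $T\inf|\theta|+\sqrt T\xi$ for a standard normal $\xi$. Hence $CVaR_\alpha(y)\le\sqrt T\kappa(1-\alpha)-T\inf|\theta|<0$. □

The threshold in b) is the one found by Armstrong and Brigo (2022, Theorem 2.1) for one-period normal markets. Part a) shows that, when $z\equiv1$ and $|\theta|$ is constant, no nonlinear memoryless strategy improves on it.

**Remark 13** *For $\alpha=97.5\%$, condition (11) holds if $z\le20$ and both Sharpe ratios over the horizon are at most $0.79$. If $z\le4$, they may be as large as $1.75$.*

*For an exact example, take $X=W$ in $\mathbb R^2$ and $\theta(x)=\bar\theta(-x_2,x_1)/|x|$ with $\bar\theta>0$. The change of measure preserves rotation invariance and the law of $|W|$, so $z\equiv1$. The memoryless market is then compatible with $CVaR_\alpha$ exactly when $\bar\theta\sqrt T\le\kappa(1-\alpha)$. However, $Z_T$ is log-normal, so by Theorem 19 of BGO the GD size of the complete market exceeds 100% for every $\alpha$. Below the threshold, all of that size is due to memory.* □

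### 3.3 The Black and Scholes model with all maturities

Let $d=1$, let $\theta>0$ be constant, and put $S_t=S_0\exp(\sigma W_t+(\sigma\theta-\sigma^2/2)t)$. The kernel $z(t,x)=\exp(-\theta x-\theta^2t/2)$ is unbounded, so low strikes must be excluded. Let $Y_k$ be spanned by the riskless asset, the stock, and all the calls and puts with maturities in $(0,T]$ and strikes at least $k$.

**Corollary 14** *a) For every $k>0$, the market $Y_k$ is compatible with $CVaR_\alpha$ for some $\alpha<1$.*

*b) Fix $\sigma$, $T$ and $\alpha$, and let $k^*(\theta)$ be the infimum of the $k$ for which $Y_k$ is compatible. Then*
$$\lim_{\theta\downarrow0}\ \theta\log\frac{S_0}{k^*(\theta)}=\sigma\log\frac1{1-\alpha}.$$
*The limit is the same if only maturity $T$ is traded.*

**Proof.** We change the kernel below a level $-\ell$, where $\ell\ge1+2\theta T$. Let $\varphi(t,\cdot)$ be the density of $W_t$, and put $K_0=e^{\theta\ell}$ and $\psi=(z-K_0)\varphi$. Take a smooth $\chi(x)\in[0,1]$ equal to $1$ for $x\le-\ell-1$ and to $0$ for $x\ge-\ell$, with a shape independent of $\ell$. Define
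$$F(t,x)=\int_{-\infty}^x\frac{1-e^{-\sigma(x-s)}}\sigma\,\psi(t,s)\,ds,\qquad P=(\partial_x+\sigma)(\chi F),\qquad\tilde z=z-\frac{P_x}{\varphi}.$$
Since $F_{xx}+\sigma F_x=\psi$, we have $\tilde z=z$ above $-\ell$ and $\tilde z=K_0$ below $-\ell-1$. Moreover, $P_x$ integrates to zero against $1$ and $e^{\sigma x}$. So $\tilde z$ and $z$ give the same prices on $Y_k$ whenever $\log(S_0/k)\le\sigma(\ell-\theta T)$.

Let $\mathcal L=\partial_t-\frac12\partial_x^2$, and define $\tilde\theta$ by $\tilde\theta\tilde z\varphi=\theta z\varphi-\mathcal LP$. Because $\mathcal L(z\varphi)=\theta(z\varphi)_x$, we have
$$\mathcal L(\tilde z\varphi)=(\tilde\theta\tilde z\varphi)_x,\qquad\mathcal LF=\theta\int_{-\infty}^xe^{-\sigma(x-s)}z\varphi\,ds,\qquad\mathcal L(F_x+\sigma F)=\theta z\varphi.$$
In particular, $\tilde\theta=\theta$ above $-\ell$ and $\tilde\theta=0$ below $-\ell-1$.

On the strip between these levels, and for $s\ge0$,
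$$\frac{\varphi(t,x-s)}{\varphi(t,x)}\le e^{-|x|s/t},\qquad|z(t,x-s)-K_0|\le C\theta K_0(1+s)e^{\theta s}.$$
Here $C$ denotes constants depending only on $\sigma$, $T$ and an upper bound for $\theta$. It follows that
$$|F|+|F_x|+|\mathcal LF|\le C\theta K_0\,\varphi\,t/|x|,\qquad|F_{xx}|\le C\theta K_0\,\varphi.$$
Expand the derivatives of $\chi F$, and use $\varphi_x/\varphi=-x/t$. On the strip we obtain
$$\tilde z\ge K_0\big(e^{-\theta^2T/2}-C\theta/\ell\big),\qquad|\tilde z-K_0|+|\tilde z_x|+|\tilde\theta\tilde z|\le C\theta K_0.$$
Thus, for large $\ell$ and at every point,
$$0<\tilde z\le K_0(1+C\theta),\qquad|\tilde\theta|+|\partial_x\log\tilde z|\le C\theta.$$

The densities $\tilde z\varphi$ solve the Fokker-Planck equation with bounded drift $-\tilde\theta$, and converge to the unit mass at zero as $t\to0$. By superposition and uniqueness in law, $\tilde z$ is the kernel associated with $\tilde\theta$. Theorem 12a applies to this model when $\alpha$ is close to one, which proves a).

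For b), fix $\varepsilon\in(0,1)$ and take $\theta\ell=(1-\varepsilon)\log(1/(1-\alpha))$. For small $\theta$, the product $(1-\alpha)\tilde z$ stays below a constant less than one, so (11) holds. This gives the lower bound for the limit.

Conversely, suppose that $z(T,x)>1/(1-\alpha)$ at a point where $S_T>k$. A narrow butterfly $f$ around that point has $\Pi(f)>\mathbb E(f)/(1-\alpha)$, which contradicts Proposition 2b. This gives the upper bound, using only maturity $T$. □

For the numerical example of BGO ($\theta=1/60$, $\sigma=0.6$, $\alpha=89.5\%$), the leading term of $\log(S_0/k^*)$ is about $81$. That example is in fact free of good deals under the exact log-normal law. To see this, set $Z_T$ to zero on $\{Z_T>2\}$, which lies more than eighty standard deviations away. The prices of the riskless asset and the stock are then restored by a negligible affine correction on $\{0.5<S_T<0.8\}$, and no call price changes. The reported size of 0.42% appears to be a numerical effect.

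For maturity $t$, Theorem 19 of BGO replaces the kernel by
$$z^*_t=\min\{\mu_tZ_t,\,b\},\qquad b=1/(1-\alpha),$$
where $\mu_t$ is determined by $\mathbb E(z_t^*)=1$. This removes every GD of maturity $t$, but it does not work for all maturities together.

**Proposition 15** *If the European claims of each maturity $t\in(0,T]$ are priced by $z_t^*$, some finite static portfolio is a GD for $CVaR_\alpha$.*

**Proof.** These prices define a linear rule, because a sum of European claims with distinct maturities is constant only if each term is. If there is no GD, Proposition 2 gives $0\le z\le b$ with $\mathbb E(z|W_t)=z_t^*$ for all $t$.

We have $z_t^*=b$ exactly when $W_t\le x(t)$, where $x(t)$ is $C^1$ on $(0,T]$ by the implicit function theorem. So $z=b$ a.s. unless $W$ stays above $x(\cdot)$ on $[T/4,T]$.

Condition on $W_{T/2}=x(T/2)+\varepsilon$. The past and the future are then independent. Each stays above the Lipschitz curve with probability $O(\varepsilon)$, by comparison with a straight line. Therefore $b-z^*_{T/2}=O(\varepsilon^2)$ for almost every small $\varepsilon>0$. But $b-z^*_{T/2}=b(1-e^{-\theta\varepsilon})$, a contradiction. □

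## 4 Some actuarial and financial implications

### 4.1 Actuarial examples

An insurer faces claims $u_0\ge0$ in $L^2$ and holds capital $C>0$. It chooses a retention $u_r$ from a set of contracts with $0\le u_r\le u_0$ that includes full retention, and an investment $y\in Y$. With loading $\vartheta>0$, it minimizes $CVaR_\alpha(y-u_r)$ subject to
$$\Pi(y)+(1+\vartheta)\,\mathbb E(u_0-u_r)\le C.$$
BGO showed that this problem is unbounded when there is a GD.

**Proposition 16** *Under Assumptions 1 and 2, suppose that $m>0$. The problem is bounded for all $\alpha$ close enough to one if $K$ and $\Gamma$ are finite. Otherwise it is unbounded for every $\alpha$.*

**Proof.** Under compatibility, $CVaR_\alpha(y-u_r)\ge CVaR_\alpha(y)\ge-\Pi(y)\ge-C$. If there is a GD, take $u_r=u_0$ and scale the GD. Corollary 8 decides between the two cases. □

### 4.2 Financial examples

Whenever Theorem 7 or Theorem 12 gives compatibility, the GD size of BGO is zero for every finite list of European claims, however many strikes and maturities it contains (see their Proposition 7 and Corollary 10). Mean-CVaR selection over $Y$ then has bounded risk, with no change in prices and no limit on short sales.

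Under (11), every memoryless book also satisfies $-\Pi(y)=\mathbb E(-y|\mathcal S)\le CVaR_\alpha(y)$. The same stress event serves for all such books.

The SDFs obtained here are not, in general, martingale densities. A trader whose position depends on accumulated gains may still reach a GD. The results therefore indicate which feature of a trading mandate needs to be controlled.

## 5 Conclusion

In Markov markets driven by a Brownian motion, memoryless strategies admit an SDF with two-sided bounds exactly when the single-maturity kernels have uniform two-sided bounds and the regional Sharpe ratio is finite. The bounds on the SDF are otherwise independent of the model. For Lipschitz diffusions with smooth kernels, bounds on the forward and backward Sharpe ratios give a sufficient condition with the best constant.

Two cases remain open. When the kernels are not bounded away from zero, we have only the sufficient condition (11) for the CVaR. Continuous time models with jumps are not covered, although Remark 11 applies to general Markov chains.

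## References

Armstrong, J. and D. Brigo (2022). Coherent risk measures alone are ineffective in constraining portfolio losses. *Journal of Banking and Finance*, 140, 106315. Theorem numbers refer to arXiv:1902.10015.

Balbás, A. and R. Balbás (2009). Compatibility between pricing rules and risk measures: The CCVaR. *RACSAM*, 103, 251-264.

Balbás, A., J. Garrido and R. Okhrati (2016). Good deal measurement in asset pricing: Actuarial and financial implications. Universidad Carlos III de Madrid, WP 16-04. A later version appeared in *International Transactions in Operational Research*, 26 (2019), 1475-1503.

Bernardo, A.E. and O. Ledoit (2000). Gain, loss, and asset pricing. *Journal of Political Economy*, 108, 144-172.

Biagini, S. and M.Ç. Pınar (2013). The best gain-loss ratio is a poor performance measure. *SIAM Journal on Financial Mathematics*, 4, 228-242.

Bogachev, V.I., M. Röckner and S.V. Shaposhnikov (2021). On the Ambrosio-Figalli-Trevisan superposition principle for probability solutions to Fokker-Planck-Kolmogorov equations. *Journal of Dynamics and Differential Equations*, 33, 715-739.

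Burkholder, D.L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 647-702.

Cochrane, J.H. and J. Saá-Requejo (2000). Beyond arbitrage: Good-deal asset price bounds in incomplete markets. *Journal of Political Economy*, 108, 79-119.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201, 561-624.

Gutmann, S., J.H.B. Kemperman, J.A. Reeds and L.A. Shepp (1991). Existence of probability measures with given marginals. *Annals of Probability*, 19, 1781-1797.

Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71, 501-516.

Herdegen, M. and N. Khan (2022). Mean-ρ portfolio selection and ρ-arbitrage for coherent risk measures. *Mathematical Finance*, 32, 226-272.

Johnson, W.B. and G. Schechtman (1989). Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 17, 789-808.

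Kellerer, H.G. (1961). Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen. *Mathematische Annalen*, 144, 323-344.

Maz'ya, V. (2011). *Sobolev spaces*, second edition. Springer.

Mossel, E. and J. Neeman (2015). Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society*, 17, 433-482.

Nelson, E. (1967). *Dynamical theories of Brownian motion*. Princeton University Press.

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bulletin of the American Mathematical Society*, 68, 95-102.
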